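# A Short Proof of the (2+ε)-Approximation for Minimum-Norm Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

In *minimum-norm load balancing* (MinNormLB), $n$ jobs must be distributed over $m$ unrelated machines so as to minimize a given monotone, symmetric norm of the machine loads. Ibrahimpur and Swamy (ICALP 2021) proved that, for every fixed $\varepsilon>0$, this problem has a deterministic polynomial-time $(2+\varepsilon)$-approximation algorithm that uses only a value oracle for the norm.

We give a shorter, self-contained proof of this theorem. We keep their outline of enumeration followed by LP rounding, but we describe a vector by its total excess over given thresholds instead of its entries of given ranks. One guessed table of excesses then bounds both the machine loads and the job sizes. The rounding only has to control the load of each machine and the number of jobs of each size, and the errors in these numbers add up as a geometric series.

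**Keywords and phrases** Approximation algorithms, load balancing, symmetric norms, iterative rounding

## 1 Introduction

An instance of MinNormLB consists of a set $J$ of $n$ jobs, machines $[m]=\{1,\dots,m\}$, rational processing times $p_{ij}\ge0$, and a norm $f$ on $\mathbb R^m$. The norm is *monotone*, meaning that $f(u)\le f(v)$ whenever $0\le u\le v$. It is also *symmetric*, meaning that it is invariant under permutations of the coordinates. An assignment $\sigma:J\to[m]$ puts load $\mathsf{load}_\sigma(i)=\sum_{j:\sigma(j)=i}p_{ij}$ on machine $i$, and its cost is $f(\mathsf{load}_\sigma)$. The task is to find an assignment of least cost, given an oracle that evaluates $f$.

For $f=\ell_\infty$ this is makespan minimization, where Lenstra, Shmoys and Tardos [13] obtained the factor 2 (see also [16]). The $\ell_p$ norms were treated in [1, 12]. Chakrabarty and Swamy introduced the general problem and achieved the factors $38+\varepsilon$ [4] and then $4+\varepsilon$ [5]. Ibrahimpur and Swamy [9, Theorem 4.1] reached $2+\varepsilon$, which to our knowledge is still the best guarantee; see [6] for a recent account. Their paper also contains a PTAS for identical machines and a reduction for Poisson job sizes, which we do not revisit.

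**Our contributions.** We give a simpler proof of the $(2+\varepsilon)$-approximation theorem of [9].

- The guarantee is unchanged (Theorem 3.1). The algorithm is deterministic, handles unrelated machines and every monotone, symmetric norm given by a value oracle, and runs in polynomial time for fixed $\varepsilon$.
- The proof dispenses with several parts of [9]: the sparse set of ranks and its supporting estimates (Claim 2.6 and Lemmas 2.7 and 2.8 there), the separately guessed vector of job sizes, the nested constraints in the rounding, and the general matroid rounding theorem (Theorem 4.6 there). We prove every lemma that we use, relying only on textbook convexity, linear algebra and linear programming.

**Our techniques.** The outline comes from [9]. One guesses a constant number of the largest jobs of an optimal solution, solves an LP, and rounds it to a load vector that is at most $L+(1+\varepsilon)P$. Here $L$ is the fractional load vector, and $P_i$ is the size of the largest job that machine $i$ finally receives. Both $L$ and $P$ must then be shown to have norm at most about the optimum.

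The difficulty lies in $P$, which [9] controls by rank. For logarithmically many $\ell$, they guess the $\ell$-th largest job size and limit the number of larger jobs. These limits are nested, and the rounding has to track each with its own tolerance. Further estimates then convert the counts into a bound on the norm. We make two changes.

First, we guess the *excess* $\sum_i(o_i-t)^+$ of the optimal load vector $o$ over each threshold $t$ in a geometric grid. Splitting a load into its jobs cannot increase the excess, so the same guess also bounds the excess of the job sizes. Bounds on the excess give bounds on the sum of the $\ell$ largest entries directly, for every $\ell$.

Second, the rounding ignores these bounds. We make all positive sizes powers of $1+\varepsilon$ and allow it to add $O(1/\varepsilon)$ jobs *of each size*. Size classes are disjoint, so a short dimension count shows that such a rounding exists. The number of extra jobs may be large, but their sizes decrease geometrically. Their total excess is therefore an $\varepsilon$-fraction of the excess of the guessed jobs alone.

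The individual tools are known. Claim 2.1 appears in [15], and Lemma 2.2 is classical majorization [8]. Threshold functions were used for this problem in [4]. Constraining both the loads and the individual job sizes follows [1, 4, 5]. Our rounding lemma is a special case of [9, Theorem 4.6], which adapts a result of Linhares, Olver, Swamy and Zenklusen [14]. Our direct proof of it combines their counting argument with the null-space walk of Beck and Fiala [2]; related rules for dropping constraints appear in [3, 10, 11]. What we add is an argument for which this special case and a single table of guesses suffice.

## 2 Preliminaries

Write $z^+=\max\{z,0\}$. For $v\in\mathbb R^m_{\ge0}$, let $v^\downarrow$ be $v$ sorted in non-increasing order. For $\ell\in[m]$ and $t\ge0$, define
$$\mathsf{Top}_\ell(v)=\sum_{i=1}^{\ell}v_i^\downarrow,\qquad \Phi_t(v)=\sum_{i=1}^m(v_i-t)^+ .$$
Since $\mathsf{Top}_\ell$ is a maximum of sums of $\ell$ coordinates, it is monotone, subadditive and positively homogeneous. The excess $\Phi_t(v)$ is non-increasing in $t$.

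**Claim 2.1.** *We have $\mathsf{Top}_\ell(v)\le \ell t+\Phi_t(v)$, with equality for $t=v^\downarrow_\ell$.*

*Proof.* Add the inequalities $v_i^\downarrow\le t+(v_i^\downarrow-t)^+$ for $i\le\ell$. For $t=v_\ell^\downarrow$ they are all tight, and the other coordinates contribute nothing to $\Phi_t(v)$. ∎

**Lemma 2.2.** *Let $u,v\in\mathbb R^m_{\ge0}$ and $\alpha\ge0$. If $\mathsf{Top}_\ell(u)\le\alpha\,\mathsf{Top}_\ell(v)$ for all $\ell\in[m]$, then $f(u)\le\alpha f(v)$ for every monotone, symmetric norm $f$.*

*Proof.* By symmetry, assume that $u$ and $v$ are sorted. Take a supporting functional $w$ of $f$ at $u$, so that $w\cdot u=f(u)$ and $w\cdot z\le f(z)$ for all $z$. Let $c$ be obtained from $w$ by replacing negative entries with zero and then sorting. Neither step decreases the inner product with $u$. The first step preserves the inequality $w\cdot z\le f(z)$ for $z\ge0$ by monotonicity, and the second by symmetry. With $c_{m+1}=0$, summation by parts gives
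$$f(u)\le c\cdot u=\sum_{\ell=1}^m(c_\ell-c_{\ell+1})\,\mathsf{Top}_\ell(u)\le\alpha\,(c\cdot v)\le\alpha f(v).\qquad∎$$

We call $E=[m]\times J$ the set of *edges*, and $p_e=p_{ij}$ the *size* of the edge $e=(i,j)$. An assignment is identified with its set of $n$ edges. A *fractional assignment* is a vector $x\in[0,1]^E$ with $\sum_i x_{ij}=1$ for every job $j$. Its load vector $L(x)$ has coordinates $L_i(x)=\sum_jp_{ij}x_{ij}$.

## 3 A (2+ε)-approximation for MinNormLB on unrelated machines

**Theorem 3.1.** *Let $0<\varepsilon\le1$. In time $(mn)^{O(1/\varepsilon^3)}$ times a polynomial in the input size, one can deterministically compute a list of assignments with the following property. For every assignment $\sigma^*$, some $\sigma$ in the list satisfies*
$$\mathsf{Top}_\ell(\mathsf{load}_\sigma)\le2(1+\varepsilon)^6\,\mathsf{Top}_\ell(\mathsf{load}_{\sigma^*})\qquad\text{for all }\ell\in[m].$$
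*Consequently, for every monotone, symmetric norm $f$, the member of the list with least $f$-cost is a $(2+O(\varepsilon))$-approximate solution to MinNormLB.*

The last sentence follows from Lemma 2.2 by taking $\sigma^*$ optimal, and rescaling $\varepsilon$ gives the factor $2+\varepsilon$. The oracle for $f$ is needed only to choose from the list, which is a *portfolio* in the terminology of [7].

Replacing $\varepsilon$ by $1/\lceil1/\varepsilon\rceil$, we may assume that $1/\varepsilon$ is an integer. Set
$$\rho=1+\varepsilon,\qquad\mu=1+1/\varepsilon,\qquad K=\mu^2/\varepsilon .$$
Note that $1/\rho+1/\mu=1$ and $\sum_{r\ge0}\rho^{-r}=\mu$.

If $n\le K$, we list all $m^n$ assignments, so assume that $n>K$. Round every positive size up to an integer power of $\rho$. This multiplies each load of each assignment by a factor in $[1,\rho]$. It therefore suffices to prove the theorem for the rounded sizes with the factor $2\rho^5$. From now on, $p$ denotes the rounded sizes.

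**LP relaxation.** A *guess* is a pair $(C,B)$, chosen as follows. First, $C$ is any set of $K$ edges. Let $a$ and $\zeta$ be the largest and smallest sizes in $C$. Put $\kappa=\varepsilon a/m$, and define the grid
$$G=\bigl\{\kappa\rho^r:\ r=0,1,\dots,\lceil\log_\rho(mn/\varepsilon)\rceil\bigr\}.$$
Second, $B=(B_t)_{t\in G}$ is any non-increasing map from $G$ to $G$.

Since $\max G\ge na$, every $z\in[0,na]$ has a least grid point $\lceil z\rceil_G$ that is at least $z$, and
$$\lceil z\rceil_G\le\rho z+\kappa.\tag{1}$$
This includes the case $a=0$, where $G=\{0\}$.

A non-increasing map is determined by its multiset of values, so there are at most $\binom{2|G|-1}{|G|}\le4^{|G|}$ choices of $B$. As $|G|=O(\varepsilon^{-1}\log(mn))$ and $K\le4/\varepsilon^3$, there are $(mn)^{O(1/\varepsilon^3)}$ guesses in all.

The program $\mathsf{LP}(C,B)$ asks for a fractional assignment $x$ such that
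$$x_e=1\ \text{ for } e\in C,\qquad x_e=0\ \text{ for } e\notin C\text{ with }p_e>\zeta,\tag{2}$$
$$\Phi_t(L(x))\le B_t\qquad\text{for all }t\in G,\tag{3}$$
$$\sum_{e\in E}x_e\,(p_e-t)^+\le B_t\qquad\text{for all }t\in G.\tag{4}$$
Constraint (3) is made linear by introducing variables $W_{it}\ge0$ with $W_{it}\ge L_i(x)-t$ and $\sum_iW_{it}\le B_t$.

Fix an assignment $\sigma^*$, and let $o$ be its sorted load vector. The *correct guess* takes $C$ to be the $K$ largest edges of $\sigma^*$, with ties broken arbitrarily, and $B_t=\lceil\Phi_t(o)\rceil_G$. This is well defined because $\Phi_t(o)\le\sum_io_i\le na$, and $B$ is non-increasing.

**Claim 3.2.** *For the correct guess, $\mathsf{LP}(C,B)$ is feasible.*

*Proof.* The incidence vector of $\sigma^*$ satisfies (2) and (3) by construction. For nonnegative numbers $z_j$ and $t$, we have $\sum_j(z_j-t)^+\le(\sum_jz_j-t)^+$, since a nonzero left side subtracts $t$ at least once. Applying this to the jobs on each machine bounds the left side of (4) by $\Phi_t(o)\le B_t$. ∎

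**Rounding algorithm.** For each guess whose LP is feasible, we find a solution $\bar x$, round it using the next lemma, and add the resulting assignment to the list. For $s>0$, let $E_s=\{e\in E:p_e=s\}$ be the *size class* of $s$.

**Lemma 3.3.** *Given a fractional assignment $\bar x$, one can compute in polynomial time an assignment $\sigma$ that uses only edges with $\bar x_e>0$ and satisfies:*

*(a) $\mathsf{load}_\sigma(i)\le L_i(\bar x)+\rho P_i$ for every machine $i$, where $P_i$ is the largest size of an edge of $\sigma$ at $i$, or $0$ if there is none;*

*(b) $|\sigma\cap E_s|\le\sum_{e\in E_s}\bar x_e+\mu$ for every $s>0$.*

We prove the lemma at the end of this section.

**Analysis.** Let $\bar x$ solve $\mathsf{LP}(C,B)$, and let $\sigma$ and $P=(P_i)_{i\in[m]}$ be as in Lemma 3.3.

**Lemma 3.4.** *For every $t\in G$, we have $\Phi_t(P)\le\rho B_t$.*

*Proof.* By (2), every edge of $\sigma$ of size greater than $\zeta$ lies in $C$ and has $\bar x_e=1$. Thus, for $s>\zeta$, Lemma 3.3(b) holds without the term $\mu$. Every other positive size has the form $\zeta\rho^{-r}$ with $r\ge0$. Multiply the bound for each size $s$ by $(s-t)^+$ and sum. Since the nonzero entries of $P$ are sizes of distinct edges of $\sigma$, we obtain
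$$\Phi_t(P)\le\sum_{e\in\sigma}(p_e-t)^+\le\sum_{e\in E}\bar x_e(p_e-t)^++\mu\sum_{r\ge0}(\zeta\rho^{-r}-t)^+\le B_t+\mu^2(\zeta-t)^+ .$$
The last step uses (4) and $(\zeta\rho^{-r}-t)^+\le\rho^{-r}(\zeta-t)^+$.

The $K$ edges of $C$ alone contribute at least $K(\zeta-t)^+$ to the left side of (4). Hence $\mu^2(\zeta-t)^+\le\mu^2B_t/K=\varepsilon B_t$. ∎

**Proof of Theorem 3.1.** Each guess is processed in polynomial time, which gives the running time. By Claim 3.2, the correct guess adds an assignment $\sigma$ to the list. Fix $\ell\in[m]$, and let $t=\lceil o_\ell\rceil_G$. Lemma 3.3(a), Claim 2.1, constraint (3) and Lemma 3.4 give
$$\mathsf{Top}_\ell(\mathsf{load}_\sigma)\le\mathsf{Top}_\ell(L(\bar x))+\rho\,\mathsf{Top}_\ell(P)\le(\ell t+B_t)+\rho(\ell t+\rho B_t)\le2\rho^2(\ell t+B_t).$$

By (1), we have $t\le\rho o_\ell+\kappa$ and $B_t\le\rho\,\Phi_t(o)+\kappa\le\rho\,\Phi_{o_\ell}(o)+\kappa$. Also, $(\ell+1)\kappa\le2\varepsilon a$ and $a\le o_1\le\mathsf{Top}_\ell(o)$. The equality case of Claim 2.1 now yields
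$$\ell t+B_t\le\rho\bigl(\ell o_\ell+\Phi_{o_\ell}(o)\bigr)+(\ell+1)\kappa\le(1+3\varepsilon)\,\mathsf{Top}_\ell(o)\le\rho^3\,\mathsf{Top}_\ell(o).$$
Together, the two displays give the required factor $2\rho^5$. ∎

### Proof of Lemma 3.3

A *group* is either the set of edges at one machine or a size class. A group $S$ has *tolerance* $\tau_S=\rho$ in the first case and $\tau_S=\mu$ in the second. We find an assignment $\sigma$ in the support of $\bar x$ such that every group satisfies
$$\sum_{e\in\sigma\cap S}p_e\le\sum_{e\in S}p_e\bar x_e+\tau_S\max_{e\in\sigma\cap S}p_e,\tag{5}$$
where an empty maximum is $0$. For a machine, this is (a). For the class $E_s$, division by $s$ gives (b).

For a fractional assignment $x$, let $F=\{e:0<x_e<1\}$, and define the *deficit* of a set $S\subseteq E$ by
$$d(S)=\sum_{e\in S\cap F}(1-x_e).$$
Call a group *protected* if $d(S)>\tau_S$.

Start with $x=\bar x$. While $F\neq\emptyset$, find a nonzero vector $y$ supported on $F$ such that
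$$\sum_iy_{ij}=0\ \text{ for every job $j$ with an edge in }F,\qquad\sum_{e\in S}p_ey_e=0\ \text{ for every protected group }S.$$
Then move $x$ along $y$ until another coordinate reaches $0$ or $1$. This keeps $x$ a fractional assignment and never changes an integral coordinate. After at most $mn$ steps, $x$ is the incidence vector of an assignment $\sigma$ in the support of $\bar x$.

*The vector $y$ exists.* Suppose that $k$ jobs have an edge in $F$. Each of them has total $x$-value $1$ on $F$, so $D:=d(E)=|F|-k$, and $D>0$. The machine groups are disjoint, so fewer than $D/\rho$ of them are protected. Likewise, fewer than $D/\mu$ size classes are protected. Our homogeneous system in $|F|$ unknowns therefore has fewer than
$$k+D/\rho+D/\mu=|F|$$
equations, and so it has a nonzero solution.

The coefficients of the system are $0$, $1$ and the sizes. Gaussian elimination thus finds an integral $y$ of polynomial bit length. Each step multiplies a common denominator of $x$ by just one number $|y_e|$, so the procedure runs in polynomial time.

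*Inequality (5) holds.* Fix a group $S$, and let $x$ be the first iterate at which $S$ is not protected. There is one, because the final iterate has no deficit. All earlier steps preserved $\sum_{e\in S}p_ex_e$. Moreover, every $e\in\sigma$ has $x_e>0$, so either $e\in F$ or $x_e=1$. Therefore
$$\sum_{e\in\sigma\cap S}p_e=\sum_{e\in\sigma\cap S}p_ex_e+\sum_{e\in\sigma\cap S}p_e(1-x_e)\le\sum_{e\in S}p_e\bar x_e+d(S)\max_{e\in\sigma\cap S}p_e .$$
Since $d(S)\le\tau_S$, this proves (5). ∎
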